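# Stochastic Scaled-Gradient Descent Converges Globally for Generalized Eigenvector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jordan introduced stochastic scaled-gradient descent (SSGD) as a counterpart of Oja's algorithm for generalized eigenvectors. They proved the rate $\sqrt{d/T}$ from a warm start, and a global rate of $(d/T)^{1/4}$ for a variant with injected noise. We prove that the unmodified algorithm, started at random, attains the guarantees known for Oja's algorithm, up to a polynomial in the condition number and logarithmic factors. The two matrices need not commute, and the sampling noise may be degenerate. For canonical correlation analysis with eigengap $\Delta$, the squared error has the minimax order $d/(\Delta^2T)$ as soon as $T$ is of order $d/\Delta^2$. Without an eigengap, the objective error is of order $\sqrt{d/T}$. The proof rests on two further results. A monotonicity formula shows that the Rayleigh-quotient flow of every symmetric-definite pencil with simple spectrum is Morse–Smale. A general comparison theorem shows that quantitative transversality lets a random start replace injected noise.

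## 1 Introduction

Streaming principal component analysis is a nonconvex problem that stochastic gradient descent solves without assistance. Started at random, the iteration of Oja (1982) passes all saddle points quickly and reaches the minimax error. We ask whether the same holds for the generalized eigenvector (GEV) problem

$$
\max_{\|v\|=1}\ \rho(v),\qquad \rho(v)=\frac{v^\top Av}{v^\top Bv},\tag{1}
$$

where $A$ is symmetric, $B$ is positive definite, and both are seen only through samples. Canonical correlation analysis (CCA) is the leading example. The search for such an algorithm goes back to Arora et al. (2012).

Li and Jordan (2021) proposed a natural candidate. Given independent unbiased samples $\zeta=(\tilde A,\tilde B)$, their *stochastic scaled-gradient descent* (SSGD) iteration is

$$
v_t=\Pi\big[v_{t-1}+\eta\,\Gamma(v_{t-1};\zeta_t)\big],\qquad
\Gamma(v;\zeta)=(v^\top\tilde Bv)\tilde Av-(v^\top\tilde Av)\tilde Bv,\tag{2}
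$$

where $\Pi[x]=x/\|x\|$. It stores one vector and has one step size. Their optimal rate requires a warm start. Their global theorem adds artificial noise, uses the gaps between all consecutive eigenvalues, and gives the slower rate $(d/T)^{1/4}$.

There are two obstacles to a global theory for (2). First, Oja's iterate is a fixed random matrix applied to $v_0$, up to normalization. In (2) the mean update applies $A-\rho(v_t)B$. These matrices depend on $v_0$ and need not commute, so no coordinate of the iterate grows on its own. Second, a benign landscape is not enough. On a chain of strict saddles, each saddle can suppress the coordinate needed to leave the next, and a random start can take exponential time (Du et al., 2017). Sampling noise need not help, since it may vanish in the relevant directions.

We make three contributions. First, we prove that (2) converges from a uniformly random start with the optimal dependence on dimension, eigengap and sample size, and we prove a gap-free rate. Second, we find a monotonicity formula that excludes the harmful chains of saddles for every pair $(A,B)$. Third, we give a general theorem that transfers convergence from a slightly perturbed algorithm to the unperturbed one.

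### 1.1 Related Literature

For $B=I$, sharp global guarantees are due to Jain et al. (2016) and, including the gap-free case, Allen-Zhu and Li (2017). For general $B$, Arora et al. (2017) obtain a gap-free rate for CCA with quadratic memory. Gao et al. (2019) attain the minimax rate by a nested shift-and-invert method that requires a good estimate of the top eigenvalue. Their dependence on conditioning is explicit, whereas ours is an unspecified polynomial.

Gen-Oja (Bhatia et al., 2018) converges globally using two time scales. Its bound has additional factors of $d$, and its authors leave dimension-free and gap-free bounds open. Chen et al. (2019) study a single-time-scale iteration by diffusion approximation, assuming that $A$ and $B$ commute. Without sampling noise, (2) is a preconditioned gradient eigensolver. For such methods, the rates of convergence to the extreme eigenvector in Knyazev and Neymeyr (2009) and Alimisis et al. (2024) require conditions on the starting vector.

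Random initialization avoids strict saddles asymptotically (Lee et al., 2016). The general quantitative bounds of Ge et al. (2015) and Jin et al. (2021) inject noise, and Daneshmand et al. (2018) assume that sampling noise excites unstable directions. Our Lemma 6.3 adapts the localization and coupling argument of Jin et al. (2021).

Several ideas come from dynamical systems. Our monotonicity formula is related to the logarithmic convexity method of Agmon and Nirenberg (1967). Henry (1985) and Angenent (1986) proved automatic transversality for scalar parabolic equations by a different mechanism. The right inverse in Theorem 4.3 is the operator used in finite-time shadowing (Chow and Palmer, 1992) and least squares shadowing (Wang et al., 2014). Kifer (1988) uses shadowing to study random perturbations.

### 1.2 Organization

§2 gives the assumptions and §3 the main theorem. §4 proves the monotonicity formula and the comparison theorem. §5 treats CCA. §6 proves the main theorem, and §7 concludes. Two auxiliary estimates are proved in the Appendix.

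### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $D$ for the derivative. For a unit vector $v$, let $P_v=I-vv^\top$. The letter $C$ denotes a constant that depends only on the tail exponent $\alpha$ below and may change between occurrences.

## 2 Settings and Assumptions

Let $d\ge2$. Rescaling the samples of $A$ or of $B$ only rescales $\eta$, so we normalize

$$
\|A\|\le1,\qquad \kappa^{-1}I\preceq B\preceq I .
$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the generalized eigenvalues, and let $v^*$ be a unit eigenvector for $\lambda_1$. Put

$$
\Delta=\lambda_1-\lambda_2,\qquad H=\lambda_1B-A\succeq0,\qquad
\mathcal E(v)=\lambda_1-\rho(v)=\frac{v^\top Hv}{v^\top Bv}.
$$

Each of $\Delta$, $\|H\|$ and $\mathcal E(v)$ is at most $2\kappa$. If $v$ has coordinates $c_i$ in a $B$-orthonormal eigenbasis, then $\mathcal E(v)$ is the mean of $\lambda_1-\lambda_i$ under weights proportional to $c_i^2$. Hence, for unit $v$ and $\Delta>0$,

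$$
\min_\pm\|v\pm v^*\|^2\le2\kappa\,\mathcal E(v)/\Delta.\tag{3}
$$

**Assumption 2.1 (Sampling).** The pairs $\zeta_t=(\tilde A_t,\tilde B_t)$ are i.i.d. The two matrices in a pair are symmetric and independent, with means $A$ and $B$. The vector $v_0$ is uniform on the unit sphere and independent of the samples.

**Assumption 2.2 (Tails).** There are $\alpha\in(0,2]$ and $\mathcal V\ge1$ such that, for all unit vectors $v$ and $y$,

$$
\mathbb E\exp\Big(\frac{\|\Gamma(v;\zeta)\|^\alpha}{\mathcal V^\alpha}\Big)\le2,\qquad
\mathbb E\exp\Big(\frac{\|D\Gamma(v;\zeta)\|^\alpha}{\mathcal V^{2\alpha}}\Big)\le2,
$$

$$
\mathbb E\|D\Gamma(v;\zeta)y\|^2\le\mathcal V^2,\qquad
\mathbb E\|D\Gamma(v;\zeta)^\top y\|^2\le\mathcal V^2 .
$$

The first condition is the sub-Weibull assumption of Li and Jordan. The other three are the usual conditions for matrix Bernstein inequalities, applied to the derivative of the cubic map $\Gamma$. If $\|\tilde A\|\|\tilde B\|\le R$ almost surely with $R\ge1$, all four hold with $\mathcal V=O(R)$, independently of $d$. No lower bound on the noise is assumed.

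## 3 Global Convergence Analysis

Fix a horizon $T\ge1$ and a failure probability $\delta\in(0,1)$, and set

$$
L=\kappa\log(8dT/\delta).
$$

**Theorem 3.1 (Global Convergence).** Under Assumptions 2.1 and 2.2, there is $C=C(\alpha)$ for which the iteration (2) satisfies the following.

(i) If $\eta\mathcal V^2(1+\eta T)\le L^{-C}$, then with probability at least $1-\delta$,

$$
\mathcal E(v_t)\le\frac{L^C}{\eta t}\qquad\text{for all }1\le t\le T.
$$

(ii) If $\eta\mathcal V^2\le L^{-C}\Delta$, then with probability at least $1-\delta$,

$$
\mathcal E(v_t)\le L^C\eta\mathcal V^2\qquad\text{for all }\ \frac{L^C}{\eta\Delta}\le t\le T.
$$

Substituting the step sizes below and using (3) gives finite-sample rates for the last iterate.

**Corollary 3.2 (Finite-Sample).** Let $C$ be as in Theorem 3.1. Each of the following holds with probability at least $1-\delta$.

(i) If $T\ge\mathcal V^2$ and $\eta=L^{-C}/(2\mathcal V\sqrt T)$, then

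$$
\lambda_1-\rho(v_T)\le2L^{2C}\,\frac{\mathcal V}{\sqrt T}.
$$

(ii) If $T\ge L^{2C}\mathcal V^2/\Delta^2$ and $\eta=L^C/(\Delta T)$, then

$$
\min_\pm\|v_T\pm v^*\|^2\le2\kappa L^{2C}\,\frac{\mathcal V^2}{\Delta^2T}.
$$

The sample requirement in (ii) excludes only a range where the bound is trivial. By comparison, the local theorem of Li and Jordan restricts the step size to order $\Delta^3/\mathcal V^2$. It therefore needs $T$ of order $\mathcal V^2/\Delta^4$ even from a warm start.

To prove Theorem 3.1, we first add a very small Gaussian perturbation to (2) and show that the perturbed iteration converges. We then show that removing the perturbation barely changes the probability of success. The next section supplies the tools for this second step.

## 4 Transversality and the Removal of Injected Noise

### 4.1 A Monotonicity Formula

For a unit vector $v$, write

$$
b=v^\top Bv\in[\kappa^{-1},1],\qquad M=A-\rho(v)B=\mathcal E(v)B-H,\qquad r=Mv .
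$$

The mean of $\Gamma$ is the cubic vector field

$$
G(v)=(v^\top Hv)Bv-(v^\top Bv)Hv=b\,r .
$$

Its derivative splits into symmetric and skew-symmetric parts:

$$
DG=S+2W,\qquad S=bM=(v^\top Hv)B-bH,\qquad W=rv^\top B-Bvr^\top.\tag{4}
$$

Let $\phi_s$ be the flow of $\dot v=G(v)$ on $\mathbb R^d$. It preserves norms, and on the unit sphere

$$
\frac{d}{ds}\mathcal E(v)=-2\|r\|^2 .\tag{5}
$$

A *covector* along a trajectory on the sphere is a curve $p(s)\perp v(s)$ such that $p^\top y$ is constant for every solution $y\perp v$ of $\dot y=DG(v)y$. It is determined by its value at one time.

**Lemma 4.1 (Monotonicity).** For a covector $p$, put $m=p^\top Mp$ and $\chi=p^\top G(v)$. Then

$$
\dot\chi=0,\qquad \frac{d}{ds}\|p\|^2=-2bm,\qquad \dot m\le4\kappa^3\chi^2 .
$$

*Proof.* The first identity holds because $G(v(s))$ solves the linearized equation. By definition, $\dot p=-(S-2W)p+\mu v$ for some scalar $\mu$. The second identity follows because $W$ is skew-symmetric and $p\perp v$.

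Put $h=r^\top p=\chi/b$, $c=v^\top Bp/b$ and $\beta=P_vBv$. Differentiating $p^\top v=0$ gives $\mu=2bh$, so

$$
\dot p=-bMp+2bc\,r-2h\beta .
$$

Also $\dot M=-2\|r\|^2B$ by (5). With $q=p-cv$, we have $Mq=Mp-cr$ and $q^\top Bq=p^\top Bp-bc^2$. Therefore

$$
\begin{aligned}
\dot m&=-2b\|Mp\|^2+4bc\,r^\top Mp-2\|r\|^2p^\top Bp-4h\beta^\top Mp\\
&=-2b\|Mq\|^2-2\|r\|^2\,q^\top Bq-4h\beta^\top Mp .
\end{aligned}
$$

Since $p\perp v$, we have $q^\top Bq\ge c^2/\kappa$. The first two terms thus sum to at most

$$
-\tfrac2\kappa\big(\|Mq\|^2+\|cr\|^2\big)\le-\tfrac1\kappa\|Mp\|^2 .
$$

Using $\|\beta\|\le1$, we obtain $\dot m\le-\kappa^{-1}\|Mp\|^2+4|h|\|Mp\|\le4\kappa h^2\le4\kappa^3\chi^2$. ∎

When $\chi=0$, the lemma says that $\|p\|^2$ is convex in the time variable $\int b\,ds$. Such a covector cannot be small at both ends of a trajectory and large in between.

**Theorem 4.2 (Morse–Smale Property).** If the generalized eigenvalues are distinct, then on the sphere all equilibria of $\phi$ are hyperbolic, and all their stable and unstable manifolds intersect transversally.

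*Proof.* The equilibria are the unit eigenvectors. At such a point $v$, the linearization is the restriction of $bM$ to $v^\perp$, which is symmetric and nonsingular.

At a non-transversal intersection, choose a nonzero tangent vector $p$ orthogonal to both manifolds, and extend it to a covector. By hyperbolicity, a covector annihilating a stable manifold tends to zero as $s\to\infty$. One annihilating an unstable manifold tends to zero as $s\to-\infty$. Hence $\chi=0$, and $m$ is nonincreasing with limit zero at both ends. So $m\equiv0$ and $\|p\|$ is constant, a contradiction. ∎

The gradient flow of $\rho$ has the same orbits, so it is Morse–Smale as well. Lemma 6.4 below is a quantitative version of this argument. It allows multiple eigenvalues and sampling noise.

### 4.2 A Comparison Theorem

Let $\Omega\subset\mathbb R^d$ be open with null complement, and let $f_0,\dots,f_{N-1}:\Omega\to\Omega$ be $C^2$ maps. For $\sigma\ge0$, let $\mathbb P_\sigma$ be the law of $x=(x_0,\dots,x_N)$, where

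$$
x_{i+1}=f_i(x_i)+\sigma n_i\tag{6}
$$

and $x_0,n_0,n_1,\dots$ are independent standard Gaussian vectors. Define the residual map

$$
\Phi(x)=\big(x_{i+1}-f_i(x_i)\big)_{0\le i<N}.
$$

**Theorem 4.3 (Removal of Injected Noise).** Let $\mathcal G$ be a Borel set of sequences and let $R\ge(N+1)d$. Suppose that at every $x$ within distance $2/R$ of $\mathcal G$, the map $\Phi$ is defined and

$$
\|x\|,\ \|D\Phi(x)\|,\ \|D^2\Phi(x)\|\le R,\qquad
\|D\Phi(x)^\top p\|\ge\|p\|/R\quad\text{for all }p .
$$

Then

$$
\mathbb P_0\big(\operatorname{dist}(x,\mathcal G)<1/R\big)\ge\mathbb P_\sigma(\mathcal G)-5R^9\sigma .
$$

The theorem places no further bound on the products $Df_{N-1}\cdots Df_0$. These can be exponentially large, so a direct coupling from the same starting point would fail.

*Proof.* For $\sigma>0$, the density of $\mathbb P_\sigma$ is a constant multiple of

$$
\sigma^{-Nd}\exp\big(-\|x_0\|^2/2-\|\Phi(x)\|^2/(2\sigma^2)\big).
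$$

Call this density $\pi_\sigma$. Near $\mathcal G$, let $Y=D\Phi^\top(D\Phi\,D\Phi^\top)^{-1}$ and $X=Y\Phi/\sigma$. Then $D\Phi\,Y=I$ and $\|Y\|\le R$, and each partial derivative $\partial_jY$ has norm at most $3R^7$. We compute

$$
\partial_\sigma\log\pi_\sigma=-\frac{Nd}\sigma+\frac{\|\Phi\|^2}{\sigma^3},\qquad
X^\top\nabla\log\pi_\sigma=-x_0^\top X_0-\frac{\|\Phi\|^2}{\sigma^3},
$$

$$
\operatorname{div}X=\frac{Nd}\sigma+\frac1\sigma\sum_j\big((\partial_jY)\Phi\big)_j .
$$

The singular terms cancel in the sum, leaving

$$
\big|\partial_\sigma\pi_\sigma+\operatorname{div}(\pi_\sigma X)\big|
\le(R^2+3R^8)\,\frac{\|\Phi\|}{\sigma}\,\pi_\sigma .
$$

The function $h(x)=(1-R\operatorname{dist}(x,\mathcal G))_+$ is $R$-Lipschitz with compact support. Multiply by $h$ and integrate by parts. Since $\mathbb E_\sigma\|\Phi\|/\sigma\le\sqrt{Nd}\le R$, we get $|\partial_\sigma\mathbb E_\sigma h|\le5R^9$. By (6) and dominated convergence, $\mathbb E_\sigma h\to\mathbb E_0h$ as $\sigma\to0$. Integration in $\sigma$ finishes the proof. ∎

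## 5 Case Study of Canonical Correlation Analysis

Let $(X,Y)$ be a centered random vector of total dimension $d$, and let $(X',Y')$ be an independent copy. CCA is problem (1) with samples

$$
\tilde A=\begin{pmatrix}0&XY^\top\\YX^\top&0\end{pmatrix},\qquad
\tilde B=\begin{pmatrix}X'X'^\top&0\\0&Y'Y'^\top\end{pmatrix}.
$$

Scale the data so that $\|B\|\le1$, which implies $\|A\|\le1$. Each step of (2) takes $O(d)$ time and memory.

**Proposition 5.1.** Suppose every unit projection of $(X,Y)$ has sub-Gaussian norm at most $\nu$, where $\nu\ge1$. Then Assumption 2.2 holds with $\alpha=1/2$ and $\mathcal V=C\nu^4\sqrt d$.

*Proof.* The vector $\Gamma(v;\zeta)$ is a sum of eight terms $\pm(v^\top Z_1)(v^\top Z_2)(v^\top Z_3)Z_4$. Each $Z_j$ is one of $X,Y,X',Y'$, padded with zeros. Accordingly, $D\Gamma$ is a sum of 24 terms $\pm(v^\top Z_1)(v^\top Z_2)Z_4Z_3^\top$.

The sub-Gaussian norm of $\|Z_j\|$ is at most $\nu\sqrt d$. By Hölder's inequality, a product of four sub-Gaussian variables is sub-Weibull with exponent $1/2$, and its parameter is at most a constant times the product of their norms. Each term of $\Gamma$, $D\Gamma\,y$ and $D\Gamma^\top y$ contributes one factor $\|Z_j\|$. Each term of $D\Gamma$ contributes two. This gives all four bounds. ∎

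For constant $\nu$, the two parts of Corollary 3.2 now give, up to powers of $L$,

$$
\lambda_1-\rho(v_T)=O\Big(\sqrt{d/T}\Big),\qquad
\min_\pm\|v_T\pm v^*\|^2=O\Big(\frac d{\Delta^2T}\Big).
$$

The second rate matches the minimax lower bound of Gao et al. (2019) in $d$, $\Delta$ and $T$.

## 6 Proofs

From now on we replace $L$ by $C_0L$, where $C_0=C_0(\alpha)$ is a large constant chosen last. This only changes the exponent in Theorem 3.1. We have $\kappa\le L$ and $8dT/\delta\le e^L$, and we may assume that $L$ exceeds any given constant. We write $X\lesssim Y$ for $X\le L^CY$. Constants $C$ never depend on $C_0$.

### 6.1 One Block of Iterations

We cut time into blocks. A block of $k\le T$ iterations has *duration* $\tau=k\eta\le T$. We attach to it the norms

$$
|y|_\pm=\|(I+\tau H)^{\pm1/2}y\|,\qquad |y|_0=\|y\|.
$$

These differ from one another by factors of at most $e^{CL}$. We write $\|\cdot\|_{-\to+}$, and so on, for the induced operator norms.

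A unit vector is *admissible* if $\tau\mathcal E(v)\le2$. In that case $|v|_+\le\sqrt3$ and $\|P_v\|_{+\to+}\le3$. The flow preserves admissibility. We use three elementary facts.

**(F1)** We have $\tau|y_1^\top Hy_2|\,|y_3^\top By_4|\le\prod_j|y_j|_+$. Hence, on $\{|v|_+\le3\}$, the map $\tau G$ and its first two derivatives are bounded by a constant from $|\cdot|_+$ to $|\cdot|_-$.

**(F2)** On unit vectors with $|v|_+\le3$, the function $\sqrt{\tau\mathcal E(v)}=\|(\tau H)^{1/2}v\|/\|B^{1/2}v\|$ and its square are $L^C$-Lipschitz for $|\cdot|_+$. If two such vectors satisfy $|v-v'|_+\le1$, the spherical arc between them has $|\cdot|_+$-length at most $6|v-v'|_+$.

**(F3)** If $v$ is admissible and $\tau\|G(v)\|\le1$, the formula for $G$ gives $\tau\|Hv\|\le3\kappa$. Any two such vectors therefore satisfy $|v-v'|_+^2\le8\kappa\|v-v'\|$.

Put $\omega(s)=1+\tau/(1+s)$, so that $\int_0^\tau\omega\lesssim\tau$.

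**Lemma 6.1 (Smoothing).** Let $v$ be admissible, and let $\bar J=D\phi_{s-s_0}(\phi_{s_0}(v))$ with $0\le s_0\le s\le\tau$. Then

$$
\|\bar J\|\le8,\qquad\|\bar J\|_{+\to+}\lesssim1,\qquad
\|\bar J\|_{0\to+}^2\lesssim\omega(s-s_0),\qquad
\|\bar J\|_{-\to+}\lesssim\omega(s-s_0).
$$

Since $\Gamma(v;\zeta)\perp v$, one step of (2) is the restriction to the sphere of

$$
\psi(v;\zeta)=\frac{v+\eta\Gamma(v;\zeta)}{\sqrt{1+\eta^2\|\Gamma(v;\zeta)\|^2}} .
$$

Let $\Psi$ be the composition of these maps over a block, and put $\epsilon_\tau=\sqrt{\eta\mathcal V^2(1+\tau)}$.

**Lemma 6.2 (Tracking).** Suppose $\epsilon_\tau\le L^{-C}$ for a sufficiently large $C$. Start a block at a fixed admissible $v$. With probability at least $1-e^{-L^2/2}$:

(a) $|v_t-\phi_{t\eta}(v)|_+\lesssim\epsilon_\tau$ for all $t\le k$;

(b) $\|D\Psi(v)-D\phi_\tau(v)\|_{+\to+}\lesssim\epsilon_\tau$;

(c) $\|D\Psi\|$ and $\|D^2\Psi\|$ are at most $e^{CL}$ on the ball of radius $e^{-CL}$ around $v$.

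Both lemmas are proved in the Appendix. When (a)–(c) hold, we call the block *accurate at* $v$.

### 6.2 Convergence of a Perturbed Chain

Set

$$
\sigma=e^{-L^2},\qquad w=\lceil L^5\rceil,\qquad\theta=L^{-c_1},\qquad
K=(w+1)\lceil1/\theta\rceil,\qquad\epsilon=L^{-c_2}.
$$

We choose $c_1$ large, then $c_2$ large, and finally $C_0$. In §6.2 and §6.3, the exponents hidden in $\lesssim$ do not depend on $c_1$ or $c_2$.

Fix $1\le T_0\le T$ and assume

$$
\eta\mathcal V^2(1+\eta T_0)\le\epsilon^4 .\tag{7}
$$

Use $K$ blocks of one iteration, then $K$ blocks of two, then $K$ blocks of four, and so on, stopping once time $T_0$ is covered. We call each group of equal blocks a *phase*. There are $N\le2KL$ blocks. Their durations satisfy $\tau_i\le\tau_{i+1}\le2\tau_i$ and $\tau_i\le\eta T_0$. By (7), the errors in Lemma 6.2(a) and (b) are at most $\epsilon/2$.

Let $\Psi_i$ be the map of block $i$, and consider the chain (6) with $f_i=\Psi_i\circ\Pi$ on $\Omega=\mathbb R^d\setminus\{0\}$. Write

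$$
\hat x_i=\Pi[x_i],\qquad u_{i+1}=\phi_{\tau_i}(\hat x_i).
$$

Call step $i$ *regular* if $\hat x_i$ is admissible, block $i$ is accurate at $\hat x_i$, and $\|n_i\|\le e^L$. Given the past and an admissible $\hat x_i$, the step is regular except with probability $2e^{-L^2/2}$. By (F2), a regular step satisfies

$$
|\hat x_{i+1}-u_{i+1}|_+\le\epsilon,\qquad
\tau_i\mathcal E(\hat x_{i+1})\le\tau_i\mathcal E(u_{i+1})+\theta/K.\tag{8}
$$

**Lemma 6.3 (Escape).** Suppose blocks $i,\dots,i+w$ have duration $\tau$, and $1/8\le\tau\mathcal E(\hat x_i)\le1$. Given the past, with probability at least $1-e^{-L^2/5}$ all these steps are regular and

$$
\tau\mathcal E(\hat x_{i+w+1})\le\tau\mathcal E(\hat x_i)-\theta .
$$

*Proof.* Take $i=0$. By (5) and (8), regular steps keep the chain admissible. So all steps are regular except with probability $2(w+1)e^{-L^2/2}$. Call a run *stuck* if its steps are regular but the stated decrease fails.

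*Localization.* By (8), a stuck run has $\tau\mathcal E(\hat x_j)-\tau\mathcal E(u_{j+1})\le2\theta$ for all $j\le w$. For $j=0$ this is determined by the past, and we may assume that it holds. By (5),

$$
\tau\int_0^\tau\|G(\phi_s(\hat x_j))\|^2ds\le\theta .
$$

Since $G$ solves the linearized equation along the flow, Lemma 6.1 gives

$$
\|u_{j+1}-\hat x_j\|\le\sqrt\theta,\qquad\tau\|G(u_{j+1})\|\le8\sqrt\theta .
$$

Put $u=u_1$. Then $\|u_j-u\|\le2w\sqrt\theta$ for $1\le j\le w+1$. By (F3) and (8), the points $\hat x_1,\dots,\hat x_{w+1}$ of a stuck run lie in

$$
\mathcal O=\{v:\|v\|=1,\ |v-u|_+\le\varrho\},\qquad\varrho=L^C\theta^{1/4}.
$$

Likewise $\tau\|G(\phi_s(u))\|\le64\sqrt\theta$ for $s\le\tau$, so $|\phi_s(u)-u|_+\lesssim\theta^{1/4}$.

*Linearization.* Let $S$ be the matrix (4) at $u$, and put $\|y\|_*^2=y^\top(2I-\tau S)y$. Then

$$
\kappa^{-1}|y|_+^2\le\|y\|_*^2\le2|y|_+^2,
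$$

and $e^{sS}$ is self-adjoint for this norm. Testing $S$ on $v^*$ gives

$$
\frac1{16\kappa^2}\le\tau\lambda_{\max}(S)\le1 .
$$

Put $\Lambda=e^{\tau\lambda_{\max}(S)}$, and let $z$ be a unit top eigenvector of $S$. Since $Su=G(u)$, we have $|z^\top u|\lesssim\sqrt\theta$.

Let $v$ lie on an arc between two points of $\mathcal O$, so $|v-u|_+\le7\varrho$. The arc from $v$ to $u$ is admissible by (F2). Integrating Lemma 6.1 along it gives $|\phi_s(v)-u|_+\lesssim\theta^{1/4}$. Since $\tau\|W(u)\|\lesssim\sqrt\theta$, fact (F1) yields

$$
\tau\|DG(\phi_s(v))-S\|_{+\to-}\lesssim\theta^{1/4}.
$$

Variation of constants and Lemma 6.1 now give

$$
\|D\phi_\tau(v)-e^{\tau S}\|_{+\to+}
\lesssim\frac{\theta^{1/4}}\tau\int_0^\tau\omega(\tau-s)\,ds\lesssim\theta^{1/4}.\tag{9}
$$

*Coupling.* Run a second chain with the same randomness, except that $g=z^\top n_0$ is replaced by an independent copy $g'$. The runs are conditionally i.i.d. given the shared variables. Hence

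$$
\mathbb P(\text{stuck})^2\le\mathbb P(\text{both stuck}).
$$

Whenever $\hat x_j,\hat x_j'\in\mathcal O$, their arc is determined before block $j$. Apply Lemma 6.2 at $e^{CL}$ equally spaced points of that arc, and use part (c) between them. Except with total probability $e^{CL-L^2/2}$, the bound (9) then holds with $D\Psi_j$ in place of $D\phi_\tau$, along all these arcs. On tangent vectors, the derivative of $v\mapsto\Pi[v+\sigma n_j]$ differs from the identity by at most $e^{CL}\sigma$ when $\|n_j\|\le e^L$.

Suppose both runs are stuck and the exceptional event does not occur. The differences $y_j=\hat x_j-\hat x_j'$ then satisfy

$$
\|y_1-\sigma(g-g')z\|_*\le\mu\sigma|g-g'|,\qquad
\|y_{j+1}-e^{\tau S}y_j\|_*\le\mu\|y_j\|_*,
$$

with $\mu\lesssim\theta^{1/4}$. The first bound uses $|z^\top u|\lesssim\sqrt\theta$. Choose $c_1$ so that $\mu\le1/(20w)$. By induction,

$$
\|y_{w+1}-e^{w\tau S}y_1\|_*\le\big((\Lambda+\mu)^w-\Lambda^w\big)\|y_1\|_*\le\tfrac1{10}\Lambda^w\|y_1\|_* .
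$$

Since $\|z\|_*\ge1$, it follows that

$$
1\ge\|y_{w+1}\|_*\ge\tfrac12\Lambda^w\sigma|g-g'|\ge\tfrac12e^{L^3/16-L^2}|g-g'| .
$$

This has probability at most $e^{-L^2}$. Thus $\mathbb P(\text{stuck})\le e^{CL-L^2/4}$, which proves the lemma. ∎

Suppose a phase starts with $\tau\mathcal E\le1/2$. The first phase does, since $2\kappa\eta\le1/2$. Outside the exceptional events, (8) keeps $\tau\mathcal E\le3/4$ throughout the phase.

Split a complete phase into $\lceil1/\theta\rceil$ windows of $w+1$ blocks. They cannot all decrease $\tau\mathcal E$ by $\theta$, so by Lemma 6.3 one of them starts below $1/8$. The phase therefore ends with $\tau\mathcal E\le1/8+\theta\le1/4$. After $\tau$ doubles, the next phase again starts with $\tau\mathcal E\le1/2$.

For given samples, let $\mathcal G$ be the set of sequences $x$ such that:

- $e^{-2L}\le\|x_0\|\le e^L$;
- every step is regular;
- $\tau_i\mathcal E(\hat x_i)\le3/4$ for all $i<N$.

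We have proved that, on averaging over the samples,

$$
\mathbb E\,\mathbb P_\sigma(\mathcal G)\ge1-3e^{-2L}.\tag{10}
$$

### 6.3 Transversality along the Chain

**Lemma 6.4.** For every $x\in\mathcal G$ and every $p$, we have $\|D\Phi(x)^\top p\|\ge e^{-CL}\|p\|$.

*Proof.* Write $p=(p_1,\dots,p_N)$ and $J_i=Df_i(x_i)$. Set $p_0=p_{N+1}=0$ and $J_N=0$. Then

$$
(D\Phi^\top p)_i=p_i-J_i^\top p_{i+1},\qquad0\le i\le N.
$$

Replacing $x_0$ by $\hat x_0$ only multiplies component $0$ by $\|x_0\|$, so we may assume $\|x_0\|=1$.

Measure vectors with index $i$ in the norms for $\tau_i$, where $\tau_N=\tau_{N-1}$. Consecutive norms differ by a factor of at most $\sqrt2$. Put $\bar J_i=D\phi_{\tau_i}(\hat x_i)P_{\hat x_i}$ for $i<N$, and $\bar J_N=0$. Regularity and Lemma 6.1 give

$$
\|(J_i-\bar J_i)^\top\|_{-\to-}\lesssim\epsilon,\qquad\|\bar J_i^\top\|_{-\to+}\lesssim1 .
$$

Define

$$
\tilde p_i=\bar J_i^\top p_{i+1},\qquad a_i=p_i-\tilde p_i,\qquad
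\mathsf p=\max_i|p_i|_-,\qquad\mathsf a=\max_i|a_i|_-+\epsilon\mathsf p .
$$

Then $\tilde p_i\perp\hat x_i$ and $|\tilde p_i|_+\lesssim\mathsf p$. Also $\mathsf a\lesssim\|D\Phi^\top p\|+\epsilon\mathsf p$. We claim that

$$
\mathsf p\lesssim N^4\mathsf a .\tag{11}
$$

Given (11), a large $c_2$ lets us absorb the term $\epsilon\mathsf p$. Then $\mathsf p\lesssim N^4\|D\Phi^\top p\|$, and comparison of norms proves the lemma.

To prove (11), we may assume $\mathsf a\le\mathsf p$. Concatenate the flow segments from $\hat x_i$ to $u_{i+1}$, for $0\le i<N$. On segment $i$, let $q$ be the covector with terminal value $P_{u_{i+1}}\tilde p_{i+1}$. Its initial value is

$$
\bar J_i^\top\tilde p_{i+1}=\tilde p_i-\bar J_i^\top a_{i+1}.\tag{12}
$$

The terminal value on the preceding segment is $\tilde p_i-u_i(u_i-\hat x_i)^\top\tilde p_i$. Thus at junction $i$, in the norm $|\cdot|_+$, the base point jumps by $\lesssim\epsilon$ and the covector jumps by $\lesssim\mathsf a$. On both sides $|q|_+\lesssim\mathsf p$.

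Let $m=q^\top Mq$ and $\chi=q^\top G$. Recall that $\tau M=\tau\mathcal EB-\tau H$. By (F1) and (F2), the jumps at junction $i$ satisfy

$$
|\operatorname{jump}\chi|\lesssim\mathsf a/\tau_i,\qquad
|\operatorname{jump}m|\lesssim\mathsf{pa}/\tau_i,\qquad
\big|\operatorname{jump}\|q\|^2\big|\lesssim\mathsf{pa}.
$$

We now use the three relations of Lemma 4.1 in turn. On the last segment $q=0$, and the durations are nondecreasing. Summing jumps backward gives $|\chi|\lesssim N\mathsf a/\tau_i$ on segment $i$.

Next, integrate $\dot m\le4\kappa^3\chi^2$ backward from the last segment. On segment $i$,

$$
-m\lesssim\sum_{j\ge i}\frac{N^2\mathsf a^2+\mathsf{pa}}{\tau_j}\lesssim\frac{N^3\mathsf{pa}}{\tau_i}.
$$

Finally, $p_0=0$ gives $\|\tilde p_0\|^2\le|\tilde p_0|_+|a_0|_-\lesssim\mathsf{pa}$. By (12), $\|q\|^2\lesssim\mathsf{pa}$ at the start. Integrating $\frac d{ds}\|q\|^2=-2bm$ forward and adding the jumps gives $\|q\|^2\lesssim N^4\mathsf{pa}$ everywhere. By (12) again, $\mathsf p^2\lesssim N^4\mathsf{pa}$, which is (11). ∎

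### 6.4 Proof of Theorem 3.1

The exponents $c_1$ and $c_2$ are now fixed, and $C$ may depend on them.

**Part (i).** Fix the samples. By Lemma 6.2(c), the first two derivatives of $\Phi$ are at most $e^{CL}$ within distance $e^{-CL}$ of $\mathcal G$. On a smaller neighborhood of the same form, the bound of Lemma 6.4 persists up to a factor of two. So Theorem 4.3 applies with a deterministic $R=e^{CL}$. Enlarge $R$ so that each $\tau_i\mathcal E(\hat x_i)$ changes by at most $1/4$ within distance $1/R$ of a point of $\mathcal G$.

Under $\mathbb P_0$, the point $\hat x_0$ is uniform, and $\hat x_i$ is the iterate of (2) at the start of block $i$. Average Theorem 4.3 over the samples and use (10). Except with probability $3e^{-2L}+5R^9\sigma$, these iterates satisfy $\tau_i\mathcal E(\hat x_i)\le1$ for all $i<N$.

Apply Lemma 6.2(a), conditionally on the past, to each block with an admissible start. It gives $\tau_i\mathcal E(v_t)\le2$ throughout block $i$. In that block $\eta t\le2K\tau_i$. Hence, under (7), with probability at least $1-e^{-L}$,

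$$
\mathcal E(v_t)\le\frac{4K}{\eta t}\qquad\text{for all }1\le t\le T_0.\tag{13}
$$

Taking $T_0=T$ proves (i).

**Part (ii).** We may assume $T\ge L^C/(\eta\Delta)$, since otherwise the statement is empty. Put $T_0=\lceil64K/(\eta\Delta)\rceil\le T$. The step-size condition and $\Delta\le2\kappa$ imply (7). By (13), $\mathcal E(v_{T_0})\le\Delta/16$.

Under the weights of §2, the variable $\lambda_1-\lambda_i$ has mean $\mathcal E$ and takes values in $\{0\}\cup[\Delta,\infty)$. Its variance is $r^\top B^{-1}r/b$ and is at least $\mathcal E(\Delta-\mathcal E)$. So $\|r\|^2\ge\kappa^{-2}\mathcal E(\Delta-\mathcal E)$. By (5),

$$
\dot{\mathcal E}\le-\Delta\mathcal E/\kappa^2\qquad\text{whenever }\mathcal E\le\Delta/2 .
$$

After time $T_0$, use blocks of a fixed duration $\tau\in[2/\Delta,4/\Delta]$. Let $\ell_i$ be the value of $\sqrt{\tau\mathcal E}$ at the start of the $i$th such block, so $\ell_0\le1/2$. While $\ell_i\le1$, Lemma 6.2(a) and (F2) give

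$$
\ell_{i+1}\le e^{-1/\kappa^2}\ell_i+L^C\epsilon_\tau ,
$$

except with total probability $Te^{-L^2/2}$. By induction and the step-size condition,

$$
\ell_i\le\tfrac12e^{-i/\kappa^2}+L^C\epsilon_\tau\le1 .
$$

Since $\epsilon_\tau^2\ge\eta\ge1/(2\kappa T)\ge e^{-2L}$, we have $\ell_i\lesssim\epsilon_\tau$ for $i\ge L^3$. Lemma 6.2(a) extends this bound to all times within those blocks. As $\tau\ge1/\kappa$, we conclude that

$$
\mathcal E(v_t)\lesssim\epsilon_\tau^2/\tau\lesssim\eta\mathcal V^2
$$

from time $T_0+\lceil L^3\rceil\tau/\eta\lesssim1/(\eta\Delta)$ up to time $T$. The total failure probability is at most $e^{-L}+Te^{-L^2/2}\le\delta$. ∎

## 7 Summary

For the GEV problem, SSGD needs neither a warm start nor injected noise. From a random start it attains the gap-dependent and gap-free rates of Oja's algorithm, up to a polynomial in $\kappa$ and logarithmic factors. A monotonicity formula makes its trajectories quantitatively transversal, and transversality lets the initial randomness supply every escape from a saddle point.

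We have not optimized the power of $\kappa$, and the proof makes it large. The monotonicity formula concerns a single vector, and we do not know whether block iterations have an analogue. Theorem 4.3 uses no eigenvector structure, so it applies to any smooth iteration for which its transversality bound can be proved.

## Appendix A: Deferred Auxiliary Proofs of §6.1

### A.1 Proof of Lemma 6.1

Write $DG=-bH+U$, where $U=(v^\top Hv)B+2W$. Along the trajectory, $v^\top Hv\le2/\tau$. By (5), $\int_0^\tau\|r\|^2\le1/\tau$. Hence $\|U\|\le2/\tau+4\|r\|$ and $\int_0^\tau\|U\|^2\le40/\tau$.

For a solution of $\dot y=DG\,y$, the skew-symmetry of $W$ gives

$$
\frac12\frac d{ds}\|y\|^2\le\frac2\tau\|y\|^2-\frac1\kappa\,y^\top Hy .
$$

Thus $\|y(s)\|\le8\|y(s_0)\|$ and $\int_{s_0}^sy^\top Hy\lesssim\|y(s_0)\|^2$. Moreover,

$$
\frac d{ds}\,y^\top Hy=-2b\|Hy\|^2+2(Hy)^\top Uy\le\frac\kappa2\|U\|^2\|y\|^2 .
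$$

For $s_0\le s'\le s$, it follows that

$$
y(s)^\top Hy(s)\le y(s')^\top Hy(s')+L^C\|y(s_0)\|^2/\tau .
$$

Taking $s'=s_0$ bounds $\|\bar J\|_{+\to+}$. Averaging over $s'$ gives $\|\bar J\|_{0\to+}^2\lesssim1+\tau/(s-s_0)$. Since $\|H\|\le2\kappa$, we also have $\|\bar J\|_{0\to+}^2\lesssim1+\tau$. Together these give the third bound.

The transposed propagator solves the same equation in reversed time, with $W$ replaced by $-W$. So the third bound also holds for $\|\bar J^\top\|_{0\to+}=\|\bar J\|_{-\to0}$. Factoring $\bar J$ at the midpoint of $[s_0,s]$ proves the fourth. ∎

### A.2 Proof of Lemma 6.2

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $Z_s$ be $d_1\times d_2$ martingale differences with $\|Z_s\|\le R$. Suppose that $\|\sum_s\mathbb E_{s-1}Z_sZ_s^\top\|$ and $\|\sum_s\mathbb E_{s-1}Z_s^\top Z_s\|$ are at most $V$. Then

$$
\mathbb P\Big(\Big\|\sum_sZ_s\Big\|\ge a\Big)\le(d_1+d_2)\exp\Big(-\frac{a^2}{2V+2Ra/3}\Big).
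$$

**One-step errors.** Define $\xi_t$ and $\Xi_t$ by

$$
v_{t+1}=v_t+\eta G(v_t)+\xi_t,\qquad D\psi(v_t;\zeta_{t+1})=I+\eta DG(v_t)+\Xi_t .
$$

Let $\mathcal T_t$ be the event that $\|\Gamma\|\le L^{2/\alpha}\mathcal V$ and $\|D\Gamma\|\le L^{2/\alpha}\mathcal V^2$ at $(v_t;\zeta_{t+1})$. It fails with conditional probability at most $4e^{-L^2}$. On $\mathcal T_t$, both $\eta\|\Gamma\|$ and $\eta\|D\Gamma\|$ are at most one, and direct differentiation gives

$$
\xi_t=\eta(\Gamma-G)+O(\eta^2\|\Gamma\|^2),
$$

$$
\Xi_t=\eta(D\Gamma-DG)-\eta^2v_t\Gamma^\top D\Gamma+O(\eta^2\|\Gamma\|^2).
$$

The middle term of $\Xi_t$ has norm at most $\eta\|\Gamma\|$ on $\mathcal T_t$. Its truncated conditional mean has norm $\lesssim\eta^2\mathcal V^2$, by Cauchy–Schwarz applied to $\Gamma^\top D\Gamma\,y$.

Let $Z_t$ denote either $\xi_t1_{\mathcal T_t}$ or $\Xi_t1_{\mathcal T_t}$. With expectations conditional on the past, Assumption 2.2 yields

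$$
\|Z_t\|\lesssim\eta\mathcal V^2,\qquad
\|\mathbb EZ_tZ_t^\top\|+\|\mathbb EZ_t^\top Z_t\|\lesssim\eta^2\mathcal V^2,\qquad
\|\mathbb EZ_t\|\lesssim\eta^2\mathcal V^2+\eta\mathcal V/T .
$$

The last term covers the truncation bias, again by Cauchy–Schwarz.

Put $\bar v_t=\phi_{t\eta}(v)$, and let $\bar J_{t,s}$ be the derivative of the flow from time $s\eta$ to time $t\eta$. By Lemma 6.1,

$$
\sum_{s<t}\Big(\|\bar J_{t,s+1}\|_{0\to+}+\|\bar J_{t,s+1}\|_{0\to+}^2+\|\bar J_{t,s+1}\|_{-\to+}\Big)\lesssim k .\tag{14}
$$

For predictable matrices $Y_s$ with $\|Y_s\|\lesssim1$, consider the sum

$$
\sum_{s_0\le s<t}(I+\tau H)^{1/2}\bar J_{t,s+1}Z_sY_s .\tag{15}
$$

Its terms have norm $\lesssim\eta\mathcal V^2\sqrt{1+\tau}\le\epsilon_\tau$. Its variance parameter is $\lesssim k\eta^2\mathcal V^2\le\epsilon_\tau^2$. Its conditional means have total norm $\lesssim\epsilon_\tau$. Freedman's inequality, applied after centering, shows that (15) has norm $\lesssim\epsilon_\tau$ except with probability $e^{-L^2}$.

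We use this for at most $2T^2$ sums below. Outside an event of probability $e^{-L^2/2}$, all these bounds and all the events $\mathcal T_t$ hold.

**Part (a).** The flow satisfies

$$
\bar v_{t+1}=\bar v_t+\eta G(\bar v_t)+O(\eta^2),\qquad
\bar J_{t+1,t}=I+\eta DG(\bar v_t)+O(\eta^2).
$$

Therefore $y_t=v_t-\bar v_t$ obeys

$$
y_t=\sum_{s<t}\bar J_{t,s+1}\Big[\xi_s+O(\eta^2)+\eta\big(G(v_s)-G(\bar v_s)-DG(\bar v_s)y_s\big)\Big].
$$

While $|y_s|_+\le1$, fact (F1) bounds the $|\cdot|_-$-norm of the last term by $C|y_s|_+^2/k$. By (14) and (15),

$$
|y_t|_+\lesssim\epsilon_\tau+\max_{s<t}|y_s|_+^2 .
$$

Since $\epsilon_\tau\le L^{-C}$, induction on $t$ proves (a).

**Part (b).** Let $J_{t,s}$ be the product of the matrices $D\psi$ from step $s$ to step $t$. For each $s_0$,

$$
J_{t,s_0}-\bar J_{t,s_0}
=\sum_{s_0\le s<t}\bar J_{t,s+1}\Big[\Xi_s+O(\eta^2)+\eta\big(DG(v_s)-DG(\bar v_s)\big)\Big]J_{s,s_0}.
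$$

In (15), take $Y_s=J_{s,s_0}(I+\tau H)^{-1/2}$ if $\|J_{s,s_0}-\bar J_{s,s_0}\|_{+\to+}\le1$, and $Y_s=0$ otherwise. This choice is predictable. By (a) and (F1),

$$
\eta\|DG(v_s)-DG(\bar v_s)\|_{+\to-}\lesssim\epsilon_\tau/k .
$$

Induction on $t$, using (14), shows that the second alternative for $Y_s$ never occurs and that $\|J_{t,s_0}-\bar J_{t,s_0}\|_{+\to+}\lesssim\epsilon_\tau$. This proves (b). It also gives $\|J_{t,s}\|\le e^{CL}$ for all $s\le t$.

**Part (c).** By polarization, the coefficients of the cubic map $\Gamma$ are bounded linear combinations of its values at $O(d^3)$ fixed unit vectors. Apply the tail bound at those vectors, which adds at most $e^{CL-L^2}$ to the failure probability. The combined failure probability is still below $e^{-L^2/2}$.

We can then choose $R=e^{CL}\ge4$ that bounds $k$, all $\|J_{t,s}\|$, and the first two derivatives of every map $\psi(\cdot\,;\zeta_t)$ on the ball of radius two.

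Let $v_t'$ be the orbit of a point with $\|v'-v\|\le R^{-5}$. Taylor's formula and variation of constants give

$$
\|v_t'-v_t\|\le R^{-4}+R^3\max_{s<t}\|v_s'-v_s\|^2 ,
$$

so $\|v_t'-v_t\|\le2R^{-4}$ by induction. The Jacobians along this orbit satisfy

$$
\|J'_{t,s}\|\le R+2R^{-1}\max_{s\le j<t}\|J'_{j,s}\|,
$$

and hence have norm at most $2R$. The chain rule now gives $\|D^2\Psi(v')\|\le kR(2R)^3\le8R^5$. ∎
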